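# ON THE EXACT SECOND-ORDER MEAN-SQUARE ERROR OF FOURIER COEFFICIENT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number $N$ of Fourier coefficients of a regression function is estimated from $n$ observations at independent uniformly distributed points, with normal errors of variance $\sigma^2$. The minimax mean-square error is shown to be $N\sigma^2/n+(1+o(1))R_n/n$, where $R_n$ is the minimax weighted integrated error of estimating the regression function itself. Exactly unbiased estimators attain both terms. For bounded orthonormal systems beginning with the constant function, this holds on every infinite-dimensional convex class which is compact in the uniform norm and contains a ball in the directions of the estimated coefficients. The proof rests on finite-sample inequalities for models defined by linear constraints, with suitably bounded densities and control variates. They convert unbiased estimators of a mean into estimators of the optimal control variate and back. At every distribution, the excess error of the former corresponds to the error of the latter, up to a change of sample size and a fourth-order remainder.

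2020 *Mathematics Subject Classification*: 62G05, 62G08, 62G20, 62C20.

*Key words and phrases*: Fourier coefficients, unbiased estimator, second-order efficiency, minimax risk, control variates.

## 1. Introduction

Denote by $\mu$ the uniform distribution on $[a,b]$. We observe pairs $z_i=(x_i,y_i)$, $i=1,\ldots,n$, where
$$y_i=f(x_i)+\eta_i,$$
the points $x_i$ have distribution $\mu$, and all the $x_i$ and $\eta_i$ are independent. Unless stated otherwise, the errors $\eta_i$ have distribution $N(0,\sigma^2)$ with known $\sigma>0$.

Fix a complete orthonormal system $(e_k)$ of bounded functions in $L^2(\mu)$ and a number $N$, and put
$$e=(e_1,\ldots,e_N)^T,\qquad w=\|e\|^2,\qquad c=c(f)=\int fe\,d\mu .$$

Popiński [16] compared two unbiased estimators of $c$, namely
$$\tilde c_n=\frac1n\sum_{i=1}^n y_ie(x_i),\qquad \hat c_n=\hat c_{n-1}+\frac1n\big(y_n-\langle\hat c_{n-1},e(x_n)\rangle\big)e(x_n),\quad \hat c_0=0.$$
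For the trigonometric system and odd $N$ he obtained
$$E\|\hat c_n-c\|^2\le\frac Nn(\sigma^2+p_N)+O(n^{-2}\ln n),\qquad p_N=\sum_{k>N}c_k^2, \tag{1.1}$$
while the error of $\tilde c_n$ contains the additional term $(N-1)\|c\|^2/n$.

The reason for the gain is that $\hat c_n$ has the form
$$T=\frac1n\sum_{i=1}^n\Big\{(y_i-\hat f_i(x_i))e(x_i)+\int\hat f_ie\,d\mu\Big\}, \tag{1.2}$$
with $\hat f_i=\langle\hat c_{i-1},e\rangle$. Any integrable estimator $\hat f_i$ which does not use $z_i$ makes (1.2) unbiased, and an accurate one removes most of the variance caused by the random design.

We ask how far this improvement can be carried by any estimator whatever. For a class $F$ of regression functions define
$$M_n(F)=\inf_T\sup_{f\in F}E_f\|T-c(f)\|^2,$$
$$R_n(F)=\inf_{\hat f}\sup_{f\in F}E_f\int(\hat f-f)^2w\,d\mu,\qquad Q_n(F)=\inf_{\tilde f}\sup_{f\in F}E_f\int(\tilde f-f)^4\,d\mu .$$
The infima are over all estimators based on $n$ observations. Let $M_n^0(F)$ be the first infimum restricted to estimators which are unbiased for every $f\in L^2(\mu)$.

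**Theorem 1.1.** *Let $F$ be convex and uniformly bounded. Assume that, for some $f_*$ and $\delta>0$, it contains all the functions $f_*+\langle t,e\rangle$ with $\|t\|\le\delta$. If*
$$Q_n(F)+1/n=o(R_n(F)), \tag{1.3}$$
*then both $M_n(F)$ and $M_n^0(F)$ are equal to*
$$\frac{N\sigma^2}{n}+(1+o(1))\frac{R_n(F)}{n}. \tag{1.4}$$
*If $e_1=1$, condition (1.3) holds whenever $F$ is, in addition, infinite-dimensional and compact in $L^\infty(\mu)$.*

Thus the second term of the error is the error of the nonparametric problem, with constant one. This holds even for classes on which the asymptotics of $R_n(F)$ are unknown. Theorem 3.1 gives finite-sample bounds without convexity. Theorem 2.1 compares the two problems at each distribution separately, in a much wider family of models.

Exact second-order minimax results are known for distribution functions [7], partial linear models [6] and shift parameters [2]. They concern ellipsoidal smoothness classes and rely on an explicit optimal filter, as in Pinsker's theorem [14]. For finitely many moment constraints, higher-order efficiency is treated in [12]. The qualitative fact that efficient estimation requires consistent estimation of the influence function is due to Klaassen [10].

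Estimators like (1.2) are used in Monte Carlo integration [13], where minimax rates on smoothness classes were found in [1]. They are also used in randomized experiments [9], [18], where Spiess [17] relates unbiased estimators to leave-one-out prediction.

The closest work on general classes is that of Mou, Wainwright and Bartlett [11]. In a model with known treatment probabilities, they bound the second term by twice the weighted error of a regression estimator built from half of the sample. They also prove lower bounds without sharp constants, and propose the combination of such bounds with exact second-order theory as a problem for further research. We know of no earlier identification of the exact second term for general classes.

## 2. Unbiased estimators and estimators of the control variate

In this section $z_1,z_2,\ldots$ are independent observations with an unknown density $p$ with respect to a probability measure $\nu$. Let $\mathcal G$ be a linear space of bounded measurable functions, called control variates. Let $\mathcal M$ be the set of probability densities satisfying $\int gp\,d\nu=0$ for all $g\in\mathcal G$. We estimate
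$$\psi(p)=\int hp\,d\nu\in\mathbb R^N$$
for a given function $h$. Consider any set $\mathcal P\subset\mathcal M$ with the following properties.

**(A)** There is a function $L$ with $\int L^3d\nu<\infty$ such that $1/L\le p\le L$ for all $p\in\mathcal P$.

**(B)** For each $p\in\mathcal P$ we have $h\in L^2(p\nu)$, and there is $g_p\in\mathcal G^N$ such that the components of
$$\varphi_p=h-\psi(p)-g_p$$
are orthogonal to $\mathcal G$ in $L^2(p\nu)$. Moreover, $K=\sup_{p,z}\|g_p(z)\|<\infty$.

So $g_p$ is the optimal control variate, and $v(p)=\int\|\varphi_p\|^2p\,d\nu$ is the variance left after subtracting it. For an estimator $T$ based on $n$ observations and an estimator $\hat g$ of $g_p$, put
$$\Delta(T,p)=nE_p\|T-\psi(p)\|^2-v(p),\qquad r(\hat g,p)=E_p\int\|\hat g-g_p\|^2p\,d\nu .$$

We call $T$ *locally unbiased at $p$* if it is square integrable and
$$E_p\Big\langle T-\psi(p),\sum_i\varphi_p(z_i)\Big\rangle=v(p). \tag{2.1}$$
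A square integrable unbiased estimator satisfies (2.1) whenever the model contains a family $p_t$, with $p_0=p$, whose likelihood ratio has $L^2$-derivative $\varphi_p$ at $t=0$. To see this, differentiate $E_{p_t}T=\psi(p_t)$. For bounded $h$ one can take $p_t=p(1+\langle t,\varphi_p\rangle)\in\mathcal M$. In the model of Section 1 one takes the regression functions $f+\sigma^2\langle t,e\rangle$.

**Theorem 2.1.** *Assume* (A) *and* (B). *Let $1\le m\le n-2$ and $\Lambda=n/(n-m)$. Take any estimators $\tilde p,\tilde g$ based on $m$ observations and put*
$$q(p)=E_p\int L^3\big\{(\tilde p-p)^4+\|\tilde g-g_p\|^4\big\}\,d\nu .$$

(i) *For every $\hat g$ based on $m$ observations there is an estimator $T$ based on $n$ observations, unbiased at all $p\in\mathcal M$ for which $h$ is integrable, such that*
$$\Delta(T,p)\le r(\hat g,p)+5\Lambda q(p)\qquad\text{for all }p\in\mathcal P .$$

(ii) *For every $T$ based on $m$ observations and locally unbiased on $\mathcal P$ there is an estimator $\hat g$ based on $n$ observations such that*
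$$r(\hat g,p)\le\frac nm\Delta(T,p)+20\Lambda q(p)\qquad\text{for all }p\in\mathcal P .$$

We first prove these inequalities on average. Fix a finitely supported prior $\pi$ on $\mathcal P$ with $\bar q=\sum\pi(p)q(p)<\infty$. Let $p$ have distribution $\pi$, and write $g=g_p$ and $D_j=(z_1,\ldots,z_j)$. For fixed $z$, define the posterior means and variances
$$\bar p_j(z)=E[p(z)\mid D_j],\qquad \alpha_j(z)=E[(p(z)-\bar p_j(z))^2\mid D_j],$$
$$\bar g_j(z)=E[g(z)\mid D_j],\qquad \beta_j(z)=E[\|g(z)-\bar g_j(z)\|^2\mid D_j].$$
Since $\pi$ has finite support, $\bar g_j\in\mathcal G^N$, $\bar p_j\in\mathcal M$ and $1/L\le\bar p_j\le L$. Put also
$$A_j=E[(\bar p_{j+1}-\bar p_j)^2\mid D_j],\qquad B_j=E[\|\bar g_{j+1}-\bar g_j\|^2\mid D_j],$$
$$\varepsilon_j=E\int L^3(\alpha_jB_j+\beta_jA_j)\,d\nu .$$
Finally, let $r_j=E\int\|g-\bar g_j\|^2p\,d\nu$, and let $r_j^*$ be the minimum of $\sum\pi(p)r(\hat g,p)$ over all $\hat g$ based on $D_j$. The sequence $r_j^*$ is nonincreasing.

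**Lemma 2.2.** *For $j\ge m$,*
$$r_j^*\le r_j\le r_j^*+\bar q/2, \tag{2.2}$$
$$E\int\|g-\bar g_j\|^2\frac{(p-\bar p_j)^2}{p}\,d\nu\le8\bar q. \tag{2.3}$$
*Moreover, $\sum_{j\ge m}\varepsilon_j\le2\bar q$.*

**Proof.** Fix $z$, omit it from the notation, and put $X=(\tilde p-p)^2$ and $Y=\|\tilde g-g\|^2$. For $j\ge m$ we have
$$\alpha_j\le E[X\mid D_j],\qquad\beta_j\le E[Y\mid D_j].$$

The function $t\mapsto E[p\|g-t\|^2\mid D_j]$ is minimized at $t^*=E[pg\mid D_j]/\bar p_j$. Its value at $\bar g_j$ exceeds the minimum by
$$\bar p_j\|\bar g_j-t^*\|^2=\|\operatorname{Cov}(p,g\mid D_j)\|^2/\bar p_j\le L\alpha_j\beta_j .$$
As $E\alpha_j\beta_j\le(EX^2+EY^2)/2$, integration gives (2.2).

Conditional expectation is a contraction in $L^4$. Hence $E(p-\bar p_j)^4\le16EX^2$ and $E\|g-\bar g_j\|^4\le16EY^2$, which gives (2.3).

For the last assertion put $\alpha_j^*=\max_{m\le i\le j}\alpha_i$ and $\alpha_{m-1}^*=0$. Doob's inequality gives $E(\alpha_\infty^*)^2\le4EX^2$. By orthogonality of martingale increments,
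$$E\Big[\sum_{j\ge i}B_j\Bigm|D_i\Big]\le\beta_i\le E[Y\mid D_i]\qquad(i\ge m).$$
Consequently,
$$E\sum_{j\ge m}\alpha_jB_j\le E\sum_{i\ge m}(\alpha_i^*-\alpha_{i-1}^*)\sum_{j\ge i}B_j\le E[\alpha_\infty^*Y]\le EX^2+EY^2 .$$
The same argument applies to $\sum\beta_jA_j$. Multiply by $L^3$ and integrate. ∎

Since $n-m-1\ge(n-m)/2$, Lemma 2.2 allows us to fix $l$ with
$$m+2\le l\le n,\qquad l\varepsilon_{l-2}\le4\Lambda\bar q. \tag{2.4}$$
For $i\le l$, let $\bar p^{(i)}$ and $\bar g^{(i)}$ be the posterior means given $D_l$ with $z_i$ removed. Define
$$U_i=g(z_i)-\bar g^{(i)}(z_i),\qquad V_i=U_i\,\frac{\bar p^{(i)}(z_i)}{p(z_i)} .$$
These vectors are square integrable by (A) and (B). The $U_i$ will be the errors of an estimator, and the $V_i$ will be test functions for the lower bound.

The exact constant comes from the next lemma. Its mechanism is that the effect of one observation on $\bar g_j$ is a control variate as a function of the evaluation point, but is orthogonal to all control variates as a function of the observation.

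**Lemma 2.3.** *For $i\ne i'$,*
$$|E\langle U_i,U_{i'}\rangle|\le\varepsilon_{l-2},\qquad|E\langle V_i,V_{i'}\rangle|\le3\varepsilon_{l-2}.$$

**Proof.** By exchangeability we may consider the last two observations. Call them $z,z'$, and call the corresponding vectors $U,U',V,V'$. Condition on $D_{l-2}$, write $E'$ for the conditional expectation, and omit the index $l-2$. Put $\gamma=g-\bar g$ and
$$\rho(z,z')=\frac{E'[p(z)p(z')]}{\bar p(z)\bar p(z')}-1,\qquad\xi(z,z')=\frac{E'[\gamma(z)p(z')]}{\bar p(z')},$$
$$k(z,z')=E'\langle\gamma(z),\gamma(z')\rangle,\qquad\chi(z,z')=\langle\xi(z,z'),\xi(z',z)\rangle,$$
where $z,z'$ are held fixed. Let $P$ be the measure $\bar p\nu\otimes\bar p\nu$.

By Bayes' formula, observing $z'$ changes $\bar g(z)$ into $\bar g(z)+\xi(z,z')$ and $\bar p(z)$ into $\bar p(z)(1+\rho(z,z'))$. In particular,
$$B(z)=\int\|\xi(z,z')\|^2\bar p(z')\,d\nu(z'),\qquad A(z)=\bar p(z)^2\int\rho(z,z')^2\bar p(z')\,d\nu(z').$$

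The functions $\gamma$ and $\xi(\cdot,z')$ belong to $\mathcal G^N$, and $k(\cdot,z')$ belongs to $\mathcal G$. They therefore integrate to zero against every density in $\mathcal M$. Both $P$ and $(1+\rho)P$ are mixtures of products of such densities, so
$$\int k\,dP=\int k\rho\,dP=0. \tag{2.5}$$
Also, for every $z'$,
$$\int\chi(z,z')\bar p(z)\,d\nu(z)=E'\Big\langle\int\xi(z,z')p(z)\,d\nu(z),\gamma(z')\Big\rangle=0. \tag{2.6}$$

Now
$$E'\langle U,U'\rangle=E'\iint\langle\gamma(z)-\xi(z,z'),\gamma(z')-\xi(z',z)\rangle\,p(z)p(z')\,d\nu(z)\,d\nu(z').$$
The three terms containing $\gamma$ vanish on integrating over $z$ or $z'$. Hence, by (2.6),
$$E'\langle U,U'\rangle=\int\chi(1+\rho)\,dP=\int\chi\rho\,dP .$$
In the corresponding formula for $V,V'$, the factor $p(z)p(z')$ cancels. Using $E'\gamma=0$, (2.5) and (2.6), we get
$$E'\langle V,V'\rangle=\int(k+\chi)(1+\rho)^2dP=\int(k\rho^2+2\chi\rho+\chi\rho^2)\,dP .$$

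To estimate these integrals put $s=\sqrt\alpha/\bar p$. Then $|\rho(z,z')|\le s(z)s(z')$, and $s^2\le L/\bar p\le L^2$. The Cauchy–Schwarz inequality and symmetry give
$$\int|\chi\rho|\,dP\le\int s^2\bar pB\,d\nu\le\int L\alpha B\,d\nu,\qquad\int|\chi|\rho^2dP\le\int s^4\bar pB\,d\nu\le\int L^3\alpha B\,d\nu .$$
Since $|k(z,z')|\le(\beta(z)+\beta(z'))/2$, we also have
$$\int|k|\rho^2dP\le\int\frac{\beta A}{\bar p}\,d\nu\le\int L\beta A\,d\nu .$$
Taking expectations completes the proof. ∎

Put $S_j=\sum_{i\le j}g(z_i)$ and $\zeta_j=E\|S_j-E[S_j\mid D_j]\|^2$.

**Lemma 2.4.** *We have*
$$r_n^*\le\frac nm\cdot\frac{\zeta_m}{m}+20\Lambda\bar q .$$

**Proof.** The posterior given $D_l$ has density $p(z_i)/\bar p^{(i)}(z_i)$ with respect to the posterior with $z_i$ removed. Therefore $E[V_i\mid D_l]=0$, and for $V=\sum_{i\le l}V_i$ we obtain
$$\zeta_l\ge2E\langle S_l,V\rangle-E\|V\|^2 .$$

Given $p$ and the observations other than $z_i$, the mean of $V_i$ is $\int(g-\bar g^{(i)})\bar p^{(i)}d\nu=0$. Thus $V_i$ is orthogonal to $g(z_{i'})$ for $i'\ne i$. Furthermore,
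$$E\langle g(z_i),V_i\rangle=E\int\|g-\bar g_{l-1}\|^2\bar p_{l-1}\,d\nu,\qquad E\|V_i\|^2=E\int\|g-\bar g_{l-1}\|^2\frac{\bar p_{l-1}^2}{p}\,d\nu .$$
Use the identity $2\bar p-\bar p^2/p=p-(p-\bar p)^2/p$, together with (2.3), Lemma 2.3 and (2.4). This gives
$$\zeta_l/l\ge r_{l-1}-8\bar q-3l\varepsilon_{l-2}\ge r_n^*-20\Lambda\bar q .$$

Finally, $S_l/l$ is the average of the means of $g$ over all subsamples of size $m$. Estimate each such mean by its conditional expectation given that subsample. Jensen's inequality then yields $\zeta_l/l^2\le\zeta_m/m^2$. Since $l\le n$, the lemma follows. ∎

To remove the prior we use Fan's minimax theorem [4] in the following form. If $\Phi_p$ are real convex lower semicontinuous functions on a compact convex set $\mathcal C$, then
$$\min_{G\in\mathcal C}\sup_p\Phi_p(G)=\sup_\pi\min_{G\in\mathcal C}\sum_p\pi(p)\Phi_p(G), \tag{2.7}$$
where $\pi$ runs over the finitely supported priors. Our sets $\mathcal C$ will be bounded, convex and weak-star closed subsets of $L^\infty$. Quadratic risks are lower semicontinuous on them, because weak-star convergence implies weak convergence in $L^2$ of every absolutely continuous finite measure.

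**Proof of Theorem 2.1.** In both parts we discard those $p$ for which the right-hand side is infinite.

(i) Let $\mathcal C$ consist of all $G\in L^\infty(\nu^n;\mathbb R^N)$ such that $\|G\|\le K$ and $E_pG=0$ for every $p\in\mathcal M$. Each estimator $T_G=n^{-1}\sum h(z_i)-G$ is unbiased. Given $\pi$, choose
$$G=\frac1n\Big\{\sum_{i\le l}\bar g^{(i)}(z_i)+\sum_{l<i\le n}\bar g_l(z_i)\Big\}\in\mathcal C .$$
With $U_i=g(z_i)-\bar g_l(z_i)$ for $i>l$, we have
$$n(T_G-\psi(p))=\sum_{i\le n}\varphi_p(z_i)+\sum_{i\le n}U_i .$$
As a function of $z_i$, each $U_i$ belongs to $\mathcal G^N$, so the two sums are orthogonal. For $i>l$, the vector $U_i$ is also orthogonal to every other $U_{i'}$. By (2.2), Lemma 2.3 and (2.4),
$$\sum\pi(p)\Delta(T_G,p)\le\frac{lr_{l-1}+(n-l)r_l+l^2\varepsilon_{l-2}}{n}\le r_m^*+5\Lambda\bar q .$$
Since $r_m^*\le\sum\pi(p)r(\hat g,p)$, it remains to apply (2.7) to
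$$\Phi_p(G)=\Delta(T_G,p)-r(\hat g,p)-5\Lambda q(p).$$

(ii) Condition (2.1) gives
$$m\Delta(T,p)=E_p\Big\|m(T-\psi(p))-\sum_{i\le m}\varphi_p(z_i)\Big\|^2=E_p\Big\|S_m+mT-\sum_{i\le m}h(z_i)\Big\|^2 .$$
Hence $\sum\pi(p)\Delta(T,p)\ge\zeta_m/m$. The estimator attaining $r_n^*$ is bounded by $K$. In view of Lemma 2.4, we can apply (2.7) to
$$\Phi_p(\hat g)=r(\hat g,p)-\frac nm\Delta(T,p)-20\Lambda q(p)$$
on the ball of radius $K$ in $L^\infty(\nu^{n+1};\mathbb R^N)$. ∎

## 3. Minimax mean-square errors of the coefficient estimators

We return to the regression model and consider functions with $|f|\le H$. The letter $C$ denotes constants depending only on $H$, $\sigma$ and $e$.

Take $\nu=\mu\otimes N(0,\sigma^2)$ and $h(x,y)=ye(x)$. Let $\mathcal G$ consist of the bounded functions of $x$ with zero integral. Then (A) and (B) hold, with
$$p_f=\exp\frac{yf(x)-f(x)^2/2}{\sigma^2},\qquad L=\exp\frac{H|y|+H^2}{\sigma^2},$$
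$$g_f=fe-\int fe\,d\mu,\qquad\varphi_f=(y-f(x))e(x),\qquad v=N\sigma^2 .$$

Given an estimator $\tilde f$, truncate it to $[-H,H]$ and put $\tilde p=p_{\tilde f}$ and $\tilde g=g_{\tilde f}$. We have $|p_{\tilde f}-p_f|\le\sigma^{-2}(|y|+H)L|\tilde f-f|$, and all moments of $L$ are finite. Hence, for any estimators $\tilde f$ and $\hat f$ with finite errors,
$$q(p_f)\le CE_f\int(\tilde f-f)^4d\mu,\qquad r(g_{\hat f},p_f)\le E_f\int(\hat f-f)^2w\,d\mu. \tag{3.1}$$

Write $R_n(\pi)$ for the Bayes risk under the loss $\int(\hat f-f)^2w\,d\mu$. By (2.7), for a uniformly bounded class $F$ the number $R_n(F)$ is the supremum of $R_n(\pi)$ over the finitely supported priors on $F$.

**Theorem 3.1.** *Let $F_0$ be any class of functions bounded by $H$, and let $1\le m\le n-2$. Then*
$$nM_n^0(F_0)-N\sigma^2\le R_m(F_0)+\frac{Cn}{n-m}Q_m(F_0). \tag{3.2}$$
*If $F$ contains $f_0+\langle t,e\rangle$ for all $f_0\in F_0$ and $\|t\|\le\delta$, then*
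$$mM_m(F)-N\sigma^2\ge\frac mnR_n(F_0)-\frac{Cn}{n-m}Q_m(F_0)-\frac{C(1+\delta^{-2})}{m}. \tag{3.3}$$

**Proof.** Inequality (3.2) follows from Theorem 2.1(i) and (3.1).

In (3.3) the estimators may be biased. We replace (2.1) by the integration by parts used for the van Trees inequality [5], and keep the remainder.

Let $f_0$ have a finitely supported prior $\pi$ on $F_0$. Independently, let $t$ have a smooth density $\kappa$ supported in $\|t\|\le\delta$, with
$$I=\int\|\nabla\kappa\|^2/\kappa\le C\delta^{-2}.$$
Take $m$ observations of $f=f_0+\langle t,e\rangle$, and let $T$ have finite maximal risk on $F$. Put
$$W=\sigma^2\nabla_t\ln\Big(\kappa(t)\prod_{i\le m}p_f(z_i)\Big)=\sum_{i\le m}\eta_ie(x_i)+\sigma^2\nabla\ln\kappa(t).$$
Since $c(f)=c(f_0)+t$, integration by parts in $t$ gives $E\langle T-c(f),W\rangle=N\sigma^2$. Also $E\|W\|^2=mN\sigma^2+\sigma^4I$. Thus
$$m^2E\|T-c(f)\|^2=mN\sigma^2-\sigma^4I+E\|m(T-c(f))-W\|^2. \tag{3.4}$$

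The vector in the last norm is $\sum_{i\le m}g_{f_0}(x_i)$ plus a function of $t$ and of the pairs $(x_i,f_0(x_i)+\eta_i)$. These pairs and $f_0$ are jointly independent of $t$. So the last term of (3.4) is at least $\zeta_m$, computed for the prior $\pi$. By Lemma 2.4 and (3.1),
$$mM_m(F)-N\sigma^2\ge\frac mnr_n^*-\frac{Cn}{n-m}Q_m(F_0)-\frac{\sigma^4I}{m}. \tag{3.5}$$

It remains to compare $r_n^*$ with $R_n(\pi)$. In the model with regression function $f_0$, the posterior mean $\bar g_n$ is a function of $x$ with zero integral. Put $\hat f=\langle\bar g_n+\tilde c_n,e\rangle/w$, with $\hat f=0$ where $w=0$. Then
$$\int(\hat f-f_0)^2w\,d\mu\le\int\|\bar g_n+\tilde c_n-f_0e\|^2d\mu=\int\|\bar g_n-g_{f_0}\|^2d\mu+\|\tilde c_n-c(f_0)\|^2 .$$
Together with (2.2) and (3.1), this gives
$$R_n(\pi)\le r_n+C/n\le r_n^*+CQ_m(F_0)+C/n .$$
Substitute in (3.5) and take the supremum over $\pi$. ∎

For convex classes the difference between the two sample sizes can be removed. The next lemma uses comparison with an erasure channel, a standard device of information theory [15].

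**Lemma 3.2.** *Let $F$ be bounded by $H$, let $0<\lambda<1$, and put $\theta=1-(1-\lambda^2)\exp(-4H^2/\sigma^2)$. Then, for all $m,n$,*
$$R_n(\lambda F)\ge\lambda^2\Pr\{\operatorname{Bin}(n,\theta)\le m\}\,R_m(F).$$

**Proof.** Let $t$ be a random variable in $[-H,H]$. With independent normal errors $\eta,\eta'$, put
$$Y=t+\eta,\qquad Y'=\lambda Y+\sqrt{1-\lambda^2}\,\eta' .$$
Given $t$, the variable $Y'$ has distribution $N(\lambda t,\sigma^2)$, and $(Y,Y')$ is normal with correlation $\lambda$. The maximal correlation of such a pair is $\lambda$ [8]. Hence, for bounded $u$,
$$E\operatorname{Var}(u(Y)\mid Y')\ge E\operatorname{Var}(u(Y)\mid Y',t)\ge(1-\lambda^2)E\operatorname{Var}(u(Y)\mid t).$$
The Cauchy–Schwarz inequality, applied to the normal likelihood ratio, gives
$$\big(E_{t'}u(Y)-E_tu(Y)\big)^2\le\big(\exp((t-t')^2/\sigma^2)-1\big)\operatorname{Var}_tu(Y).$$
Averaging over two independent copies $t,t'$, we get $\operatorname{Var}u(Y)\le\exp(4H^2/\sigma^2)E\operatorname{Var}(u(Y)\mid t)$. Therefore
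$$\operatorname{Var}E[u(Y)\mid Y']\le\theta\operatorname{Var}u(Y). \tag{3.6}$$

Now let $f$ have a finitely supported prior $\pi$ on $F$, and estimate $f$ from $n$ observations of $\lambda f$. Single out one observation $(x,Y')$, and condition on $x$ and on the other data. For a fixed point $x_0$, apply (3.6) with $t=f(x)$ and $u(Y)=E[f(x_0)\mid Y]$. It shows that $Y'$ reduces the expected posterior variance of $f(x_0)$ by at most $\theta$ times the reduction achieved by $Y$.

Thus the Bayes risk does not increase if $(x,Y')$ is replaced by an observation of $f$ which is delivered with probability $\theta$ and lost otherwise. After $n$ such replacements the Bayes risk is at least $\Pr\{\operatorname{Bin}(n,\theta)\le m\}R_m(\pi)$. The risk of estimating $\lambda f$ is $\lambda^2$ times that of estimating $f$. Take the supremum over $\pi$. ∎

**Lemma 3.3.** *Let $F$ be compact in $L^\infty(\mu)$ and let $\epsilon>0$. There is a constant $C_\epsilon$, depending also on $F$, such that for every estimator $\hat f$ based on $m$ observations some estimator $\tilde f$ based on the same observations satisfies*
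$$E_f\int(\tilde f-f)^4d\mu\le4\epsilon^2E_f\int(\hat f-f)^2d\mu+\frac{C_\epsilon}{m},\qquad f\in F .$$

**Proof.** By compactness of $F$ and completeness of $(e_k)$, there are $J$ and $\gamma>0$ with the following property. Two members of $F$ whose vectors of the first $J$ coefficients are within $3\gamma$ of each other are within $\epsilon$ in $L^\infty$.

Choose a finite subset of $F$ whose coefficient vectors form a $\gamma$-net for those of $F$. Let $\bar f$ be the member of this subset whose vector is nearest to $\tilde c_m$, computed with $J$ in place of $N$. By Chebyshev's inequality, $\|\bar f-f\|_\infty\le\epsilon$ outside an event of probability $O(1/m)$, uniformly on $F$.

Let $\tilde f$ be $\hat f$ truncated to $[\bar f-\epsilon,\bar f+\epsilon]$. Outside that event we have $|\tilde f-f|\le\min(2\epsilon,|\hat f-f|)$. On it, $|\tilde f-f|$ is bounded by a constant. ∎

**Proof of Theorem 1.1.** Subtracting $f_*(x_i)$ from $y_i$, we may assume $f_*=0$. Fix $\lambda<1$, take $\theta$ from Lemma 3.2, and put $\tau=(1-\theta)/2$. By convexity, $F$ contains $\lambda f+\langle t,e\rangle$ for all $f\in F$ and $\|t\|\le(1-\lambda)\delta$.

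Let $n_-=\lfloor(1-\tau)n\rfloor$ and $n_+=\lceil(1+\tau)n\rceil$. Since $\theta<1-\tau$ and $(1+\tau)\theta<1$, Lemma 3.2 gives
$$R_n(F)\ge(\lambda^2-o(1))R_{n_-}(F),\qquad R_{n_+}(\lambda F)\ge(\lambda^2-o(1))R_n(F).$$
Apply (3.2) to $F$ with sample sizes $n_-,n$. Apply (3.3) to $F_0=\lambda F\subset F$ with sample sizes $n,n_+$. By (1.3),
$$\Big(\frac{\lambda^2}{1+\tau}-o(1)\Big)R_n(F)\le nM_n(F)-N\sigma^2\le nM_n^0(F)-N\sigma^2\le(\lambda^{-2}+o(1))R_n(F).$$
Letting $\lambda\to1$, so that $\tau\to0$, we obtain (1.4).

Suppose now that $e_1=1$, so that $w\ge1$, and that $F$ is compact and infinite-dimensional. For each $d$, the convex set $F$ contains a $d$-dimensional ball. Apply (3.4) to the coefficients with respect to an orthonormal basis of its directions. With Bessel's inequality this gives $\liminf nR_n(F)\ge d\sigma^2$. Hence $nR_n(F)\to\infty$. Lemma 3.3 gives $Q_n(F)\le4\epsilon^2R_n(F)+C_\epsilon/n$ for every $\epsilon>0$, and (1.3) follows. ∎

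Condition (1.3) cannot simply be omitted. Let $N=1$ and $e_1=1$. Let $F$ consist of the functions $t+u$, where $|t|\le1$, $|u|\le H$, $\int u\,d\mu=0$, and $u$ vanishes on the left half of $[a,b]$. Averaging the observations from that half gives $nM_n(F)\le2\sigma^2+o(1)$. Placing Haar functions of height $H$ with independent random signs on arbitrarily small cells of the right half gives $R_n(F)\ge H^2/2$. So (1.4) fails when $H^2>2\sigma^2$.

## 4. Conclusions

Take the trigonometric system on $[0,2\pi]$ and let $N$ be odd, so that $w=N$. Let $\bar R_n(F)$ denote the ordinary minimax integrated mean-square error with respect to $\mu$. For every class covered by Theorem 1.1,
$$M_n(F)=\frac Nn\big(\sigma^2+(1+o(1))\bar R_n(F)\big). \tag{4.1}$$
Thus $\bar R_n(F)$ is the best possible replacement for $p_N$ in (1.1), and unbiasedness costs nothing at this order. The formula applies, for example, to the balls of the Hölder spaces of every positive order.

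For $s=1,2,\ldots$ and $\Gamma>0$, consider the Sobolev class
$$F=\Big\{f:\ c_1^2+\sum_{j\ge1}j^{2s}(c_{2j}^2+c_{2j+1}^2)\le\Gamma\Big\}.$$
Pinsker's theorem [14], in its random design version [3], states that $\bar R_n(F)\sim\omega_n$, where
$$\omega_n=((2s+1)\Gamma)^{1/(2s+1)}\Big(\frac{2s\sigma^2}{(s+1)n}\Big)^{2s/(2s+1)} .$$

On this class (4.1) is attained by an explicit unbiased estimator. As in [16], the errors need only be independent and identically distributed, with zero mean and variance $\sigma^2$.

Pinsker's weights $\lambda_k$ vanish for large $k$, satisfy $\lambda_{2j}=\lambda_{2j+1}$, and give
$$\sup_{f\in F}\sum(1-\lambda_k)^2c_k^2+\frac{\sigma^2}{n}\sum\lambda_k^2\sim\omega_n .$$
This remains true if we set $\lambda_k=1$ for $k\le J$, where $J$ is odd and $J\sim\ln n$. Put $\mathcal K(x,x')=\sum\lambda_ke_k(x)e_k(x')$.

Let $I_1$ contain the first $\lceil n/\ln n\rceil$ indices, and let $I_2$ contain the remaining $m$. Let $\bar f$ be the series with $J$ terms whose coefficients are the averages of $y_ie_k(x_i)$ over $I_1$. Then $u=f-\bar f$ satisfies $E\int u^2d\mu\to0$ uniformly on $F$. In (1.2) take
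$$\hat f_i=\frac1m\sum_{j\in I_2}y_j\mathcal K(\cdot,x_j)\qquad(i\in I_1),$$
$$\hat f_i=\bar f+\frac1{m-1}\sum_{j\in I_2\setminus\{i\}}(y_j-\bar f(x_j))\mathcal K(\cdot,x_j)\qquad(i\in I_2).$$

With $U_i=g_{f-\hat f_i}(x_i)$ we have
$$n^2E\|T-c\|^2=nN\sigma^2+E\Big\|\sum_iU_i\Big\|^2 .$$
The $U_i$ with $i\in I_1$ are mutually orthogonal, and their sum has second moment $O(|I_1|\omega_n)=o(n\omega_n)$. For $i\in I_2$,
$$E\|U_i\|^2\le N\Big\{\sum(1-\lambda_k)^2c_k^2+\frac{\sigma^2+E\int u^2d\mu}{m-1}\sum\lambda_k^2\Big\}\le(1+o(1))N\omega_n .$$
For distinct $i,j\in I_2$, only the contribution of $z_j$ to $U_i$ and that of $z_i$ to $U_j$ are correlated. The errors $\eta_i,\eta_j$ average out, so
$$E\langle U_i,U_j\rangle=(m-1)^{-2}E\big[u(x_i)u(x_j)\langle g_{\mathcal K(\cdot,x_j)}(x_i),g_{\mathcal K(\cdot,x_i)}(x_j)\rangle\big].$$
By the Cauchy–Schwarz inequality, the absolute value of this is at most
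$$N(m-1)^{-2}\sum\lambda_k^2\;E\int u^2d\mu=o(\omega_n/n).$$
Consequently, $nE\|T-c\|^2\le N(\sigma^2+(1+o(1))\omega_n)$ uniformly on $F$.

We return to normal errors. Since Theorem 2.1 holds at each distribution separately, it also transfers adaptivity. Let $F$ be compact in $L^\infty$ and let $(\hat f_m)$ be any sequence of regression estimators. In Lemma 3.3 let $\epsilon\to0$ so slowly that $C_\epsilon/\epsilon=O(\ln n)$, and take $n-m=\lceil\epsilon n\rceil$. Theorem 2.1(i) and (3.1) give unbiased estimators $T_n$ with
$$nE_f\|T_n-c\|^2\le N\sigma^2+(N+o(1))E_f\int(\hat f_m-f)^2d\mu+O\Big(\frac{\ln n}{n}\Big),\qquad m\sim n,$$
uniformly in $f\in F$. If $\hat f_m$ is asymptotically minimax on several Sobolev classes contained in $F$, this single sequence $T_n$ attains (4.1) on all of them.

The proofs in Section 3 remain valid when $[a,b]$ is replaced by any probability space with known $\mu$ and separable $L^2(\mu)$. Theorem 2.1 also covers problems in which the distribution of $x$ is unknown. For example, suppose a treatment $t=\pm1$ is assigned by a fair coin, the response $y$ is binary, and the joint densities of $(x,t,y)$ are uniformly bounded away from zero and infinity. The average treatment effect corresponds to $h=2ty$ and $\mathcal G=\{tu(x):u\text{ bounded}\}$, and then $g_p=2tE_p(y\mid x)$. In the sense of Theorem 2.1, the excess error of unbiased estimation of this effect is therefore four times the error of estimating the pooled regression function $E_p(y\mid x)$.

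Two restrictions remain. The lower bound for biased estimators has been proved only for regression with normal errors and a known design distribution. For general classes, the optimal estimator comes from the minimax theorem and is not explicit.
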